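# A Short Proof of the Convergence Rate of the Parallel Coordinate Descent Newton Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel coordinate methods are a standard tool for large $L_1$-regularized problems. The main theorem of Bian, Li, Liu and Yang on their Parallel Coordinate Descent Newton (PCDN) method bounds the expected error after $T$ iterations by $O(n/(PT))$, where $n$ is the number of features and $P$ is the bundle size. In this work, we give a deterministic proof of about one page. Its key component is an identity which shows that the decrease requested by the Armijo rule measures the violation of the optimality conditions. We show that (i) the theorem holds as stated, for every sequence of partitions, with an explicit value of its constant $\xi$ that depends on neither $P$ nor $T$; (ii) the value assigned to $\xi$ inside the original proof is not valid in general.

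## 1 Introduction

Sparse logistic regression and sparse support vector machines (SVMs) are commonly trained by coordinate methods, such as Coordinate Descent Newton [15] and its parallel variant Shotgun CDN [4]. The latter can diverge when many features are updated at once. Bian et al. [3] remove this obstacle with the PCDN algorithm, which splits the features into random bundles and runs one line search per bundle. Their main result, [3, Theorem 2], is a convergence rate valid for every bundle size.

Several analyses apply to related methods. Tseng and Yun [14] introduce the coordinate gradient descent framework containing PCDN, and bound its Armijo step sizes from below. Beck and Tetruashvili [2] and Hong et al. [6] prove $O(1/k)$ rates for cyclic methods by estimating the decrease over a sweep, estimating the remaining error, and solving a scalar recursion. This is the closest work, and we keep its outline. However, [6] takes full steps on models that majorize the loss, which PCDN does not, and its bound per sweep grows with the number of blocks.

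Yun [16] and Hua and Yamashita [7] obtain rates of the same order for cyclic coordinate gradient descent. We have not consulted the full texts of these two papers, and we claim no priority for the order of convergence. Lee and Wright [9] allow both a variable metric and a line search, but sample blocks with replacement. Li and Sun [10] handle random permutations through Moreau envelopes, for smooth objectives and fixed step sizes.

Two further ideas are borrowed. Dünner et al. [5] certify accuracy by a duality gap on the ball $\|\mathbf w\|_1\le F(\mathbf 0)$. Beck et al. [1] collect gaps block by block along a sweep of the conditional gradient method.

Our contribution is to observe that the line search of PCDN already computes such a certificate. This gives a proof of [3, Theorem 2] from convexity and the Cauchy–Schwarz and Hölder inequalities, with no result quoted from the literature. The theorem asks only that its constant $\xi$ be positive, and we make it explicit. Our value differs from the one used in the appendix of [3], and a counterexample shows that it has to.

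## 2 $L_1$-Regularized Loss Minimization

Table 1 lists the notation, which follows [3] where possible.

**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $\mathbf X\in\mathbb R^{s\times n}$, $y_i=\pm1$ | design matrix with rows $\mathbf x_i$, and labels |
| $\mathcal N$, $\mathcal B$ | the set $\{1,\dots,n\}$, and a bundle $\mathcal B\subseteq\mathcal N$ |
| $P$, $b=\lceil n/P\rceil$ | bundle size and number of bundles |
| $t$, $k$ | inner and outer iteration indices |
| $\bar\lambda(\mathcal B)$ | maximum of $(\mathbf X^\top\mathbf X)_{jj}$ over $j\in\mathcal B$ |
| $\lambda_{\rm avg}$ | mean of $(\mathbf X^\top\mathbf X)_{jj}$ over $j\in\mathcal N$ |
| $\rho$ | largest eigenvalue of $\mathbf X^\top\mathbf X$ |

The problem is
$$
\min_{\mathbf w\in\mathbb R^n}F(\mathbf w):=L(\mathbf w)+\|\mathbf w\|_1,\qquad L(\mathbf w):=c\sum_{i=1}^s\varphi(y_i\mathbf w^\top\mathbf x_i),\quad c>0. \tag{1}
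$$
For logistic regression, $\varphi(v)=\log(1+e^{-v})$ and we set $\theta=1/4$. For the $L_2$-loss SVM, $\varphi(v)=\max(0,1-v)^2$ and we set $\theta=2$. In both cases $\varphi$ is convex and non-negative, and $\varphi'$ is $\theta$-Lipschitz. We write
$$
\bar h:=\theta c\,\bar\lambda(\mathcal N),\qquad K:=\theta c\rho\ \ge\ \bar h .
$$

Let $h_j(\mathbf w)=c\sum_i\varphi''(y_i\mathbf w^\top\mathbf x_i)x_{ij}^2$ be the $j$-th diagonal entry of the Hessian. For the SVM, as in [3], $\varphi''(v)$ means $2$ if $v<1$ and $0$ otherwise, and a vanishing $h_j(\mathbf w)$ is replaced by a small constant $\nu\in(0,\bar h]$. For logistic regression, $\mathbf X$ is assumed to have no zero column, since otherwise the positive Hessian bound in the theorem does not exist.

### 2.1 The PCDN Algorithm

PCDN starts from $\mathbf w^0=\mathbf 0$. Outer iteration $k$ partitions $\mathcal N$ uniformly at random into bundles $\mathcal B^{kb},\dots,\mathcal B^{(k+1)b-1}$ of size $P$, the last possibly smaller. The bundles are processed in turn.

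In inner iteration $t$, put $h_j^t=h_j(\mathbf w^t)$. The direction $\mathbf d^t$ vanishes outside $\mathcal B^t$, and
$$
d_j^t=\arg\min_d\Big\{\nabla_jL(\mathbf w^t)d+\tfrac12h_j^td^2+|w_j^t+d|\Big\},\qquad j\in\mathcal B^t. \tag{2}
$$
The next iterate is $\mathbf w^{t+1}=\mathbf w^t+\alpha^t\mathbf d^t$, where $\alpha^t$ is the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ passing the Armijo test
$$
F(\mathbf w^t+\alpha\mathbf d^t)-F(\mathbf w^t)\le\sigma\alpha\Delta^t. \tag{3}
$$
Here $\beta,\sigma\in(0,1)$, $\gamma\in[0,1)$, and
$$
\Delta^t:=-p^t+\gamma\sum_{j\in\mathcal B^t}h_j^t(d_j^t)^2,\qquad
p^t:=\|\mathbf w^t\|_1-\|\mathbf w^t+\mathbf d^t\|_1-\nabla L(\mathbf w^t)^\top\mathbf d^t. \tag{4}
$$

### 2.2 The Original Analysis of PCDN

Following Shalev-Shwartz and Tewari [13], the proof in [3] doubles the variables, introduces a potential function, and averages its decrease over the bundle. It then takes $\xi$ to be a claimed lower bound on the step size,
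$$
\xi_0=\frac{2\underline h(1-\sigma+\sigma\gamma)}{\theta c\sqrt P\,\bar\lambda(\mathcal B^t)}, \tag{5}
$$
where $\underline h$ bounds the $h_j^t$ from below.

That argument cannot simply be shortened, because it has gaps. The averaging needs $\mathcal B^t$ to be uniform given $\mathbf w^t$, which is guaranteed only for the first bundle of an outer iteration. The direction in the doubled problem ignores the sign constraints. Finally, the potential changes with $\mathcal B^t$, so its decrements need not telescope.

## 3 Convergence of PCDN

This section states the results on the line search and on the convergence rate. Their proofs are in Appendix A. We begin with a lemma.

**Lemma 1.** *Let $\mathcal L=\{\mathbf w: F(\mathbf w)\le F(\mathbf 0)\}$.*

*(a) For all $\mathbf w,\mathbf w'\in\mathbb R^n$,*
$$
\|\nabla L(\mathbf w)-\nabla L(\mathbf w')\|\le K\|\mathbf w-\mathbf w'\|,\qquad
\|\nabla L(\mathbf w)-\nabla L(\mathbf w')\|_\infty\le\sqrt{\bar hK}\,\|\mathbf w-\mathbf w'\|. \tag{6}
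$$

*(b) There is $\underline h>0$ such that $\|\mathbf w\|_1\le F(\mathbf 0)$ and $\underline h\le h_j(\mathbf w)\le\bar h$ for all $\mathbf w\in\mathcal L$ and $j\in\mathcal N$.*

*(c) For $j\in\mathcal B^t$, let $z_j^t:=-\nabla_jL(\mathbf w^t)-h_j^td_j^t$. Then $|z_j^t|\le1$ and*
$$
p^t=\sum_{j\in\mathcal B^t}\Big[\big(|w_j^t|-z_j^tw_j^t\big)+h_j^t(d_j^t)^2\Big]. \tag{7}
$$

Parts (a) and (b) only fix constants. In what follows, $\underline h$ may be any positive lower bound for the entries $h_j^t$ that the algorithm uses.

Part (c) drives both theorems. A point $\mathbf w$ is optimal exactly when some $\mathbf z\in[-1,1]^n$ satisfies $z_jw_j=|w_j|$ and $\nabla_jL(\mathbf w)+z_j=0$ for all $j$. The two terms in (7) are non-negative, and they measure the violation of these two conditions. One outer iteration supplies one $z_j$ for each feature, and hence a complete vector $\mathbf z$.

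**Theorem 1 (Convergence of the line search).** *Every line search terminates, every iterate lies in $\mathcal L$, and*
$$
\alpha^t\ge\underline\alpha:=\frac{\beta(1-\sigma)\underline h}{K},\qquad
F(\mathbf w^t)-F(\mathbf w^{t+1})\ge\sigma(1-\gamma)\alpha^tp^t\ge0. \tag{8}
$$

**Theorem 2 (Convergence rate of PCDN).** *Let $\mathbf w^*$ minimize (1). For every bundle size $1\le P\le n$ and every $T\ge0$,*
$$
\mathbf E[F(\mathbf w^T)]-F(\mathbf w^*)\le
\frac{n\,\mathbf E[\bar\lambda(\mathcal B^t)]}{P(T+1)}\cdot\frac{\theta c}{2\xi}
\left[\|\mathbf w^*\|^2+\frac{F(\mathbf 0)}{\sigma(1-\gamma)\underline h}\right], \tag{9}
$$
*with the positive constant*
$$
\xi=\frac{\beta(1-\sigma)}{8\,(1+8\bar hF(\mathbf 0))}\cdot\frac{\lambda_{\rm avg}}{\rho}. \tag{10}
$$
*Moreover, every sequence of partitions satisfies the stronger bound*
$$
F(\mathbf w^T)-F(\mathbf w^*)\le\frac{bC}{T+1},\qquad
C:=\frac{2F(\mathbf 0)+16\bar hF(\mathbf 0)^2}{\sigma(1-\gamma)\underline\alpha}. \tag{11}
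$$

Inequality (9) is [3, Theorem 2]. There $\mathbf w^T$ is described as the output after $T+1$ iterations; since $F(\mathbf w^t)$ is non-increasing, that indexing is covered too. As $\xi$ is free of $P$, the bound that (9) gives on the number of inner iterations for accuracy $\epsilon$ is proportional to $\mathbf E[\bar\lambda(\mathcal B^t)]/(P\epsilon)$. This is the dependence on parallelism asserted in [3].

**Global convergence of PCDN.** The iterates lie in the compact set $\mathcal L$, and by (11) all their limit points minimize $F$. No separate argument is needed.

## 4 Discussions

**Comparison of proofs.** The proof is simpler than the earlier arguments in three respects.

1. It has no doubled variables, potential function or conditional expectation, unlike [3], and no envelope, unlike [10].
2. The single identity (7) gives both the descent property and the error estimate. It replaces the limiting argument for $\Delta^t$ in [3, 14]. It also replaces the minimization along a segment towards $\mathbf w^*$ in [9], together with the two regimes that this produces.
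3. The error is estimated at the start of the sweep, so the new iterate need not solve the subproblem as it does in [6]. Pairing the $1$-norm with the $\infty$-norm avoids a sum over blocks, and the regularizer itself bounds the $1$-norm.

**Choice of $\xi$.** The value (10) does not involve $\underline h$. Our bound therefore grows like $1/\underline h$ as $\underline h\to0$, whereas (5) would give $1/\underline h^2$. One may still ask whether $\xi$ can be the smallest step size, or the value (5). The next result, which is not used for Theorem 2, shows that both choices work for large $T$ and that neither works for all $T$.

**Proposition 1.**

*(a) For a fixed problem and any $\xi>0$, inequality (9) holds for all sufficiently large $T$.*

*Now take the $L_2$-loss SVM with $\sigma=0.01$, $\beta=1/2$ and $\gamma=0$, as in the experiments of [3].*

*(b) For every $\xi>0$ there is an instance with $P=1$ on which all step sizes equal $1$ and (9) fails for some $T$.*

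*(c) There are instances with $P=n$ arbitrarily large, $\lambda_{\rm avg}/\rho=1/(P-1)$ and $\xi_0=1.98/\sqrt P$, on which (9) holds for all $T$ only if $\xi\le3\cdot10^5/(P-1)$.*

Part (c) also shows that the factor $\lambda_{\rm avg}/\rho$ has the right order on these instances, up to the factor $1+8\bar hF(\mathbf 0)$ in (10). We do not know whether that factor can be removed.

## 5 Concluding Remarks

The convergence rate of PCDN follows from reading the Armijo decrement as an optimality certificate. Randomness plays no part in (11). The proof uses the loss only through convexity, non-negativity and (6), and it uses the Hessian only through $\underline h\le h_j^t\le\bar h$. It therefore extends to other losses and diagonal scalings with these properties.

# Appendix

## A Full Proofs of Theorems 1 and 2

### A.1 Proof of Lemma 1

**(a)** Write $L(\mathbf w)=\ell(\mathbf X\mathbf w)$, so that $\nabla L(\mathbf w)=\mathbf X^\top\nabla\ell(\mathbf X\mathbf w)$. Since $\nabla\ell$ is $\theta c$-Lipschitz,
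$$
\|\nabla\ell(\mathbf X\mathbf w)-\nabla\ell(\mathbf X\mathbf w')\|\le\theta c\sqrt\rho\,\|\mathbf w-\mathbf w'\|.
$$
The matrix $\mathbf X^\top$ has norm $\sqrt\rho$, and each of its rows has norm at most $\bar\lambda(\mathcal N)^{1/2}$. This gives (6).

**(b)** From $L\ge0$ we get $\|\mathbf w\|_1\le F(\mathbf 0)$ on $\mathcal L$, so $\mathcal L$ is compact. From $\varphi''\le\theta$ we get $h_j\le\bar h$. Each $h_j$ is positive. It is continuous for logistic regression and takes finitely many values for the SVM, so it has a positive minimum on $\mathcal L$.

**(c)** Drop the index $t$. The optimality condition for (2) says that $z_j$ is a subgradient of $|\cdot|$ at $w_j+d_j$. That is, $|z_j|\le1$ and $|w_j+d_j|=z_j(w_j+d_j)$. Hence
$$
|w_j|-|w_j+d_j|-\nabla_jL(\mathbf w)d_j=|w_j|-z_jw_j-\big(z_j+\nabla_jL(\mathbf w)\big)d_j=|w_j|-z_jw_j+h_jd_j^2 .
$$
Summing over the bundle gives (7). ∎

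### A.2 Proof of Theorem 1: Convergence of the line search

This is the usual backtracking argument [14]. Suppose $\mathbf w^t\in\mathcal L$, as holds for $t=0$, and drop the index $t$. By (7), $\underline h\|\mathbf d\|^2\le\sum_jh_jd_j^2\le p$, and therefore $-p\le\Delta\le-(1-\gamma)p$. For $\alpha\in[0,1]$, convexity and (6) give
$$
\begin{aligned}
F(\mathbf w+\alpha\mathbf d)-F(\mathbf w)
&\le\alpha\nabla L(\mathbf w+\alpha\mathbf d)^\top\mathbf d+\alpha\big(\|\mathbf w+\mathbf d\|_1-\|\mathbf w\|_1\big)\\
&\le-\alpha p+K\alpha^2\|\mathbf d\|^2\ \le\ -\alpha p\,(1-\alpha K/\underline h).
\end{aligned}
$$
If $\alpha\le(1-\sigma)\underline h/K$, this is at most $-\sigma\alpha p\le\sigma\alpha\Delta$, so (3) holds. The threshold is less than $1$, so backtracking stops at some $\alpha^t\ge\underline\alpha$. Now (3) and $\Delta\le-(1-\gamma)p$ give the decrease in (8), and thus $\mathbf w^{t+1}\in\mathcal L$. ∎

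### A.3 Proof of Theorem 2: Convergence rate

Fix any sequence of partitions, and let $\delta_k:=F(\mathbf w^{kb})-F(\mathbf w^*)$.

**(1) One outer iteration.** Fix $k$, and set
$$
\mathbf u:=\mathbf w^{kb},\qquad G:=\frac{\delta_k-\delta_{k+1}}{\sigma(1-\gamma)\underline\alpha}.
$$
In this step, $t$ and $\tau$ range over $kb,\dots,(k+1)b-1$. Summing (8) gives $\sum_t\alpha^tp^t\le\underline\alpha G$.

Each feature $j$ lies in exactly one bundle $\mathcal B^t$, and $w_j^t=u_j$ for that $t$. Write $z_j,h_j,d_j$ for $z_j^t,h_j^t,d_j^t$. By (7) and $\alpha^t\ge\underline\alpha$,
$$
\big(\|\mathbf u\|_1-\mathbf z^\top\mathbf u\big)+\sum_{j\in\mathcal N}h_jd_j^2=\sum_tp^t\le G, \tag{12}
$$
where all terms on the left are non-negative. The directions have disjoint supports and $\alpha^\tau\le1$, so
$$
K\|\mathbf w^t-\mathbf u\|^2\le K\sum_\tau\alpha^\tau\|\mathbf d^\tau\|^2\le\frac K{\underline h}\sum_\tau\alpha^\tau p^\tau\le\frac{K\underline\alpha}{\underline h}\,G\le G .
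$$
Together with (6) and (12), this gives, for $j\in\mathcal B^t$,
$$
|\nabla_jL(\mathbf u)+z_j|\le|\nabla_jL(\mathbf u)-\nabla_jL(\mathbf w^t)|+h_j|d_j|\le2\sqrt{\bar hG}. \tag{13}
$$

Let $R:=\|\mathbf u-\mathbf w^*\|_1$. We use convexity of $L$ and $\|\mathbf w^*\|_1\ge\mathbf z^\top\mathbf w^*$, and then (12) and (13):
$$
\delta_k\le\big(\|\mathbf u\|_1-\mathbf z^\top\mathbf u\big)+\big(\nabla L(\mathbf u)+\mathbf z\big)^\top(\mathbf u-\mathbf w^*)\le G+2R\sqrt{\bar hG}.
$$
Multiplying by $2\delta_k$ and using $4\delta_kR\sqrt{\bar hG}\le\delta_k^2+4\bar hR^2G$, we obtain
$$
\delta_k^2\le(2\delta_k+4\bar hR^2)\,G. \tag{14}
$$

**(2) The recursion.** We have $\delta_k\le F(\mathbf 0)$, and $R\le2F(\mathbf 0)$ by Lemma 1(b). Thus (14) gives $\delta_k^2\le C(\delta_k-\delta_{k+1})$. We finish as for gradient descent [11]. Whenever $\delta_{k+1}>0$,
$$
\frac1{\delta_{k+1}}-\frac1{\delta_k}\ge\frac{\delta_k-\delta_{k+1}}{\delta_k^2}\ge\frac1C .
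$$
Since $\delta_0\le F(\mathbf 0)\le C$, it follows that $\delta_k\le C/(k+1)$. For $k=\lfloor T/b\rfloor$ we have $F(\mathbf w^T)\le F(\mathbf w^{kb})$ and $k+1\ge(T+1)/b$. This proves (11).

**(3) The stated form.** Substituting the definitions of $C$, $\underline\alpha$ and $\xi$ gives
$$
2C=\lambda_{\rm avg}\cdot\frac{\theta c}{2\xi}\cdot\frac{F(\mathbf 0)}{\sigma(1-\gamma)\underline h}.
$$
A maximum is at least a mean, so $\mathbf E[\bar\lambda(\mathcal B^t)]\ge\lambda_{\rm avg}$. As $b\le2n/P$, the right side of (11) is at most that of (9). ∎

## B Proof of Proposition 1

### B.1 Proof of Proposition 1(a)

We show that the error is $o(1/T)$, as is known for related methods [8, 12]. Let $R(\eta)$ be the largest $1$-norm distance from a point with $F\le F(\mathbf w^*)+\eta$ to the set of minimizers. By compactness, $R(\eta)\to0$ as $\eta\to0$.

Apply (14) with the minimizer nearest to $\mathbf u$, and use $\delta_k\le C/(k+1)$. This gives $\delta_k^2\le C_k(\delta_k-\delta_{k+1})$ with positive constants $C_k\to0$ that do not depend on the partitions. The recursion then yields
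$$
\delta_k\le\Big(\sum_{i<k}1/C_i\Big)^{-1}=o(1/k).
$$
The right side of (9) is at least a positive multiple of $1/(T+1)$, so the claim follows. ∎

### B.2 A family of instances

Given $\mathbf A\in\mathbb R^{2\times n}$ with columns $\mathbf a_j$, form six samples by using each row twice with label $+1$ and once with label $-1$. Then $F(\mathbf 0)=6c$. For $|v|\le1$,
$$
2\varphi(v)+\varphi(-v)=\tfrac83+3\big(v-\tfrac13\big)^2 .
$$
Both sides are at least $8/3$ everywhere, and at least $4$ when $|v|\ge1$. Consequently $F$ and the function
$$
\tfrac{16}3c+3c\|\mathbf r\|^2+\|\mathbf w\|_1,\qquad\mathbf r:=\big(\tfrac13,\tfrac13\big)^\top-\mathbf A\mathbf w, \tag{15}
$$
agree where $\|\mathbf A\mathbf w\|_\infty<1$, and both exceed $6c$ elsewhere. We may thus replace $F$ by (15) without changing the minimizers, the iterates or the outcome of any Armijo test. On $\mathcal L$,
$$
\|\mathbf r\|^2\le\tfrac29,\qquad\nabla_jL=-6c\,\mathbf a_j^\top\mathbf r,\qquad h_j=6c\|\mathbf a_j\|^2=\theta c(\mathbf X^\top\mathbf X)_{jj}.
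$$

### B.3 Proof of Proposition 1(b)

Fix an integer $k\ge1$, and let $\varepsilon=1/(4\sqrt k)$ and $c=8/(3\varepsilon)$. Take $P=1$ and
$$
\mathbf a_1=(1+\varepsilon,\,-1+\varepsilon)^\top,\qquad\mathbf a_2=(-1+\varepsilon,\,1+\varepsilon)^\top,\qquad\mathbf a_j=\big(\tfrac1{6c},\,0\big)^\top\quad(j\ge3).
$$
The smallest Hessian entry is $\underline h=1/(6c)$. Choose $n$ so large that $\theta c\lambda_{\rm avg}\le2\underline h$.

The model in (2) is exact for (15). A unit step therefore changes the objective by $-p+\frac12h_jd_j^2\le-p/2$, and is always accepted. The features $j\ge3$ stay at zero, because $|\nabla_jL|=|r_1|<1$.

An update of $w_1$ soft-thresholds its least-squares value, so afterwards $|w_1|\le\varepsilon/3+|w_2|$. The same holds with the indices exchanged. At $T=kn$ we thus have $|w_1|,|w_2|\le2k\varepsilon/3$, and so
$$
r_1+r_2=\tfrac23-2\varepsilon(w_1+w_2)\ge\tfrac12,\qquad F(\mathbf w^T)\ge\tfrac{16}3c+\tfrac38c .
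$$
The point with $w_1=w_2=1/(6\varepsilon)$ and all other entries zero has objective $\frac{16}3c+\frac18c$. Hence the left side of (9) is at least $c/4$.

Since $\mathbf E[\bar\lambda(\mathcal B^t)]=\lambda_{\rm avg}$ and $\|\mathbf w^*\|\le6c$, the right side of (9) is at most
$$
\frac{\underline h\|\mathbf w^*\|^2+600c}{k\xi}\le\frac{606c}{k\xi}.
$$
So (9) fails once $k>2424/\xi$. ∎

### B.4 Proof of Proposition 1(c)

Let $m\ge100$ be three times a power of two. Set $P=n=m+1$, $T=\lfloor m/100\rfloor$ and
$$
\mathbf a_1=\dots=\mathbf a_m=(1,0)^\top,\qquad\mathbf a_n=(0,1)^\top .
$$
Then $\underline h=\bar h=6c$, $\lambda_{\rm avg}=3$, $\rho=3m$ and $\xi_0=1.98/\sqrt P$. The algorithm is deterministic.

**(1) The limit $c\to\infty$.** By Theorem 1, the step sizes lie in a finite set that does not depend on $c$. Let $c\to\infty$ along a sequence on which $\alpha^0,\dots,\alpha^{T-1}$ are fixed. By Lemma 1(c), $|d_j-\mathbf a_j^\top\mathbf r|\le1/(6c)$. The residuals up to time $T$ therefore converge to those of the recursion
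$$
r_1\leftarrow(1-\alpha m)r_1,\qquad r_2\leftarrow(1-\alpha)r_2,
$$
started at $r_1=r_2=1/3$. After division by $c$, the test (3) tends to $\alpha(m^2r_1^2+r_2^2)\le1.98\,(mr_1^2+r_2^2)$. With $\mu:=mr_1^2/r_2^2$, this reads
$$
\alpha(m\mu+1)\le1.98\,(\mu+1). \tag{16}
$$
Each chosen step satisfies (16), and is at least as large as any trial step that satisfies (16) strictly.

**(2) All steps are small.** We show by induction that $r_2>0$ and $\mu\ge1/16$. Initially $\mu=m$. Given the hypothesis, (16) yields $\alpha\le34/m<1$. So $r_2$ stays positive, and the next value of $\mu$ is at least $(1-\alpha m)^2\mu$.

- If $\mu\ge1$, note that $\alpha m$ is three times an integer power of two. Thus $|1-\alpha m|\ge1/4$, and the next value is at least $1/16$.
- If $\mu<1$, the trial step $3/m$ satisfies (16) strictly. Thus $\alpha m\ge3$, and $\mu$ increases.

This completes the induction, and shows that $\alpha^t\le34/m$ for all $t<T$.

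**(3) The two sides of (9).** At time $T$, the limiting residual satisfies $r_2\ge(1-34T/m)/3\ge0.22$, so $3r_2^2>1/8$. The point with $w_1=w_n=1/3$ and all other entries zero shows that $F(\mathbf w^*)\le\frac{16}3c+\frac23$, and hence $\|\mathbf w^*\|_1\le\frac23$.

For large $c$ in our sequence, the left side of (9) is therefore at least $c/8$. The right side is at most
$$
\frac{100}m\cdot\frac{3c}{\xi}\Big(\frac49+100\Big).
$$
Thus (9) forces $\xi\le3\cdot10^5/m$, which is smaller than $\xi_0$ for large $m$. ∎
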